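\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\A}{\mathbf A}\newcommand{\B}{\mathbf B}\newcommand{\W}{\mathbf W}\newcommand{\V}{\mathbf V}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}\newcommand{\cY}{\mathcal Y}\newcommand{\cO}{\mathcal O}
\newcommand{\Ai}{\mathrm{Ai}}\newcommand{\fa}{\mathfrak a}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}

\title{On the conditional distribution of the largest eigenvalue of unbalanced complex Jacobi ensembles}
\author{Claude}
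\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider independent $p\times p$ standard complex Wishart matrices $\A$ and $\B$ with $m$ and $n$ degrees of freedom, where $n\asymp p$ and $m/p$, $n/p$ stay above a constant larger than $1$. For $m\asymp p^{1+\nu}$ and every $\nu\ge0$, Didier, Gkogkou, Lopez Santander and McLaughlin obtained a Tracy--Widom approximation for the largest eigenvalue of $(\A+\B)^{-1}\B$, with a correction of order $p^{-2/3}$ and a remainder $\cO(p^{-1})$. We determine how far these results can be strengthened to hold conditionally on one of the two matrices. Given $\B$, the Tracy--Widom limit holds in probability if and only if $m=o(p^{4/3})$, even when centering and scale may depend on $\B$. Below this threshold, with the usual normalization, the error on compact sets has exact order $m/p^{4/3}$. Above it, the conditional law is asymptotically Gaussian around the rescaled largest eigenvalue of $\B$. At the threshold, these two largest eigenvalues converge jointly to two values of the Airy process. Given $\A$, the limit always holds, but the correction survives if and only if $\nu>2/3$, and the remainder bound if and only if $\nu\ge4/3$. Finally, if $\B$ is real and $\A$ is complex, the limit is Tracy--Widom of type 2 for $\nu<1/3$ and of type 1 for $\nu>1/3$.
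\end{abstract}

\section{Introduction}

The \textit{complex Jacobi ensemble} is the law of the eigenvalues of
\[
\mathbf J=(\A+\B)^{-1}\B,\qquad \A=\mathbf X^*\mathbf X,\quad \B=\mathbf Y^*\mathbf Y,
\]
where the $m\times p$ matrix $\mathbf X$ and the $n\times p$ matrix $\mathbf Y$ have independent standard complex Gaussian entries. Its largest eigenvalue $\theta_{\max}$ is Roy's statistic for comparing two samples. Put
\begin{equation}\label{e:S}
\beta_p=\Big(\frac{\sqrt{n(m+n-p)}+\sqrt{mp}}{m+n}\Big)^2,\qquad
\sigma_p^3=\frac{\beta_p^2(1-\beta_p)^2}{\sqrt{mnp(m+n-p)}},\qquad
S_p=\frac{\theta_{\max}-\beta_p}{\sigma_p}.
\end{equation}
The variable $S_p$ converges to the type 2 Tracy--Widom law $\mathrm{TW}_2$ \cite{TW94}, whose c.d.f.\ we denote by $F_2$. Johnstone \cite{Johnstone} proved this for proportional dimensions. Jiang \cite{Jiang} proved it for $n\asymp p=o(\sqrt m)$ by comparison with a Wishart matrix, and Holcomb and Moreno Flores \cite{HM} treated the soft edge of general $\beta$-Jacobi ensembles. Recently, Didier, Gkogkou, Lopez Santander and McLaughlin \cite{DGLM} studied the \textit{unbalanced} regime
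\begin{equation}\label{e:regime}
n-p=b_\infty p,\qquad m-p=a_\infty p^{1+\nu},\qquad a_\infty,b_\infty>0,\quad \nu\ge0 .
\end{equation}
Besides the limit (their Corollary 3.3), they found a correction of order $p^{-2/3}$ with remainder $\cO(p^{-1})$ (their Theorem 3.1). For longer expansions in related ensembles, see \cite{Bornemann,LMZ}.

The results of \cite{DGLM} have the same form for every $\nu$, and they average over both samples. We ask whether they remain true when one sample is held fixed, that is, for the random c.d.f.s
\[
F_p^{\A}(s)=\PP(S_p\le s\mid\A),\qquad F_p^{\B}(s)=\PP(S_p\le s\mid\B),
\]
in place of $F_p(s)=\PP(S_p\le s)$. Conditional convergence is the stronger statement: it says that $S_p$ is also asymptotically independent of every statistic of the fixed sample.

We obtain three results, described here under \eqref{e:regime}, with errors measured in probability on compact sets. First, given $\B$, the Tracy--Widom limit holds exactly when $\nu<1/3$. For $\nu\ge1/3$, no choice of centering and scale restores it. Second, we find the exact conditional errors. Given $\B$, the error has order $p^{\nu-1/3}$, and for $0<\nu<1/3$ the best $\B$-dependent affine normalization reduces it to order $p^{2\nu-2/3}$ and no further. Given $\A$, the distance from $F_p$ has order $p^{-1/3-\nu/2}$ for $\nu<4/3$. Third, we identify what replaces the Tracy--Widom law. For $\nu>1/3$, the fluctuation of $\theta_{\max}$ is that of the largest eigenvalue of $\B$ plus a smaller Gaussian term. For $\nu=1/3$, the two are linked by the Airy process.

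These results relate to earlier work as follows. Given one matrix, $\theta_{\max}$ is a function of an extreme eigenvalue of a correlated Wishart matrix, and we use the kernel and the steepest descent method of Baik, Ben Arous and P\'ech\'e \cite{BBP}. The limit theorems of El Karoui \cite{EK} and of Hachem, Hardy and Najim \cite{HHN} for such matrices require proportional dimensions and a saddle point at macroscopic distance from the poles of the integrand. This corresponds to $\nu=0$. Given $\B$, that relative distance has order $p^{-2\nu}$, so we need contours that work at every scale.

The exponent $1/3$ is suggested by Dyson Brownian motion. Multiplication by $(\A/m)^{-1}$ resembles running that motion for a time $p/m$, and its edge relaxes in time $p^{-1/3}$ \cite{FNH,LY}. The closest result we know is the three-regime transition for minors of Wigner matrices due to Bao, Cipolloni, Erd\H os, Henheik and Kolupaiev \cite{Bao}. It concerns joint laws, and its two outer regimes stay a power of the dimension away from the critical one. Our statements concern conditional laws, leave no gap between the regimes, and give exact errors. The estimates that close the gap adapt the loop equation arguments of Johansson \cite{Johansson} and of Bourgade, Mody and Pain \cite{BMP}.

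Section \ref{s:prelim} fixes notation and lists the known results we use. The main results are stated in Section \ref{s:main} and proved in Section \ref{s:proofs} from four auxiliary statements. These are established in Sections \ref{s:descent} and \ref{s:aux}. Section \ref{s:concl} lists open problems.

\section{Preliminaries}\label{s:prelim}

Unless stated otherwise, $p\to\infty$ and the integers $m,n$ satisfy
\begin{equation}\label{e:H}
1<\liminf n/p\le\limsup n/p<\infty,\qquad \liminf m/p>1 .
\end{equation}
This includes \eqref{e:regime}. Constants $c,C>0$ do not depend on $p$. We write $\|\cdot\|_r$ for the $L^r(\PP)$ norm and $\|f\|_{[L]}=\sup_{|s|\le L}|f(s)|$.

\subsection{The conditional law: an example from applications}

\begin{example}
Example 2.2 of \cite{DGLM} uses $\theta_{\max}$ to compare the spectra of two Gaussian white noise records of unequal lengths. Suppose that one record is stored and is tested against many independent new ones, rejecting when $S_p>s$. Under the null hypothesis, the long-run rejection frequency is $1-F_p^{\A}(s)$ or $1-F_p^{\B}(s)$, according to which record is stored. The unconditional theory gives only the mean of this frequency.
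\end{example}

\subsection{Reduction to a correlated Wishart matrix}\label{s:reduction}

We treat the two conditionings together, writing $\W$ for the fixed matrix:
\[
(\W,\V,d,N,q)=\begin{cases}(\B,\A,n,m,\beta_p)&\text{in case B},\\ (\A,\B,m,n,1-\beta_p)&\text{in case A}.\end{cases}
\]
Let $x$ be the smallest eigenvalue of $\W^{-1}\V$ in case B and the largest in case A. Then $1/(1+x)$ equals $\theta_{\max}$ and $1-\theta_{\max}$, respectively. Let $\ell_1\ge\dots\ge\ell_p>0$ be the eigenvalues of $\W$, and set
\[
G(z)=\sum_k\frac1{z-\ell_k},\qquad \cX(z)=\frac Nz-G(z).
\]
The function $\sum_kz^2/(z-\ell_k)^2$ decreases from $\infty$ to $p$ on $(\ell_1,\infty)$ and increases from $0$ to $\infty$ on $(0,\ell_p)$. Hence $\cX'$ has exactly one zero in each interval. Let $z_*$ be the first zero in case B and the second in case A. With real cube roots, define
\[
u_k=\frac{z_*}{z_*-\ell_k},\quad \kappa^3=\sum_ku_k^2(u_k-1),\quad
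\gamma=\frac{\kappa}{z_*}=\Big(-\frac{\cX''(z_*)}2\Big)^{1/3},\quad T=\frac{\cX(z_*)-x}{\gamma}.
\]
In case B we have $u_k>1$ and $\gamma>0$; in case A, $u_k<0$ and $\gamma<0$. Put $\delta_0=1/\kappa$ and, for $k\ge1$, $\delta_k=u_k/\kappa>0$ and $\pi_k=\delta_k^2(\delta_k-\delta_0)>0$. Then $\sum\pi_k=1$. Let $\mu$ be the probability measure with mass $\pi_k$ at $\delta_k$, and let
\[
\delta=\max_{0\le k\le p}|\delta_k|=\big(|\gamma|\operatorname{dist}(z_*,\{0,\ell_1,\dots,\ell_p\})\big)^{-1}.
\]
The \textit{phase} $\Phi$ is defined by $\Phi(0)=0$ and
\begin{equation}\label{e:phase}
\Phi'(\omega)=\frac{\cX(z_*+\omega/\gamma)-\cX(z_*)}{\gamma}=-\frac{\omega^2}{1+\delta_0\omega}\sum_{k=1}^p\frac{\pi_k}{1+\delta_k\omega}.
\end{equation}
The second equality holds term by term after substituting $N=\sum u_k^2$. For $|\omega|\le1/(2\delta)$ it gives
\begin{equation}\label{e:taylor}
\Phi(\omega)=-\frac{\omega^3}3+g_1\omega^4+g_2\omega^5+\cO(\delta^3|\omega|^6),\qquad
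g_j=\frac{\cX^{(j+2)}(z_*)}{(j+3)!\,\gamma^{j+3}},\quad |g_j|\le\delta^j .
\end{equation}

The deterministic counterparts are as follows. Let $\ell_\pm=(\sqrt d\pm\sqrt p)^2$ and $R(z)=\sqrt{(z-\ell_-)(z-\ell_+)}$, with cut $[\ell_-,\ell_+]$ and $R(z)\sim z$ at infinity. Set
\[
M_0(z)=\frac{z-d-p-R(z)}2,\quad G_0(z)=\frac{M_0(z)+p}{z},\quad \cX_0(z)=\frac Nz-G_0(z),\quad D=G-G_0 .
\]
Here $G_0/p$ is the Stieltjes transform of the Marchenko--Pastur law on $[\ell_-,\ell_+]$. In case B we also put
\begin{equation}\label{e:tau}
\varrho=\ell_+^{2/3}(np)^{-1/6},\qquad a_k=\frac{\ell_k-\ell_+}{\varrho},\qquad
\tau_p=\frac{\varrho\sqrt{np}}m=\frac{\ell_+^2}{m\varrho^2}.
\end{equation}
Thus $a_1$ is the standardized largest eigenvalue of $\B$, and $\tau_p\asymp p^{4/3}/m$ under \eqref{e:H}.

\subsection{Known results}

Facts (K1) and (K2) hold for both complex and real Wishart $\B$.

\begin{itemize}
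\item[(K1)] If $p\to\infty$ with arbitrary $n\ge p$, then $(a_k)$ converges in finite-dimensional distributions to the Airy points $\fa_1>\fa_2>\cdots\to-\infty$ of type 2 (complex) or type 1 (real). The point $\fa_1$ has the corresponding Tracy--Widom law \cite{RRV}.
\item[(K2)] If $p\le n\le Cp$ and $0<t\le1$, then $\PP(\ell_1\ge(1+t)\ell_+)\le C'e^{-cpt^{3/2}}$ \cite[Theorem 2]{LR}.
\item[(K3)] In both cases A and B, $\ell_p=\ell_-+o_{\PP}(d)$. See \cite[Chapter 5]{BS} for bounded $d/p$; if $d/p\to\infty$, then $\W/d\to I$ in norm.
\item[(K4)] Let $\mathbf H(t)$ be the stationary $p\times p$ Hermitian Ornstein--Uhlenbeck process with GUE marginals and $\E H_{ij}(t)\overline{H_{ij}(0)}=e^{-|t|}$. Then $p^{1/6}(\lambda_{\max}(\mathbf H(p^{-1/3}t))-2\sqrt p)$ converges in finite-dimensional distributions to the Airy process $\mathcal A(t)$ \cite{TW04,Sodin}.
\item[(K5)] $F_2$ is real analytic, $F_2'>0$, and $\log(1-F_2(s))\sim-\frac43s^{3/2}$ as $s\to\infty$ \cite{TW94}.
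\end{itemize}

\section{Main results}\label{s:main}

Assume \eqref{e:H} throughout this section. The first theorem locates the threshold.

\begin{theorem}\label{t:threshold}
The following are equivalent:
\begin{itemize}
\item[(i)] $m=o(p^{4/3})$;
\item[(ii)] $\sup_{s\in\R}|F_p^{\B}(s)-F_2(s)|\to0$ in probability;
\item[(iii)] $\inf_{b_0\in\R,\,b_1>0}\sup_{s\in\R}|F_p^{\B}(b_0+b_1s)-F_2(s)|\to0$ in probability.
\end{itemize}
\end{theorem}

The second theorem expands the conditional laws in the Tracy--Widom regime. Define
\[
\varsigma_{\B}=\frac{1-\beta_p}{\sigma_p\sqrt{np}}\asymp\frac m{p^{4/3}},\qquad
\varsigma_{\A}=\frac{\beta_p}{\sigma_p\sqrt{mp}}\asymp\frac{p^{1/6}}{\sqrt m},\qquad
\varepsilon_{\B}=\frac m{p^{4/3}},\qquad \varepsilon_{\A}=p^{-1/3}.
\]

\begin{theorem}\label{t:expansion}
Let $\W=\A$, or let $\W=\B$ and $m=o(p^{4/3})$. There are functions $Z_p$ of $\W$ with $Z_p\xrightarrow{d}Z\sim\mathcal N(0,1)$ such that, for every $L>0$,
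\begin{equation}\label{e:expansion}
\E\Big\|F_p^{\W}-F_p+\varsigma_{\W}Z_pF_2'-\tfrac12\varsigma_{\W}^2(Z_p^2-1)F_2''\Big\|_{[L]}=\cO(\varepsilon_{\W}^3).
\end{equation}
Moreover, $\|F_p-F_2\|_{[L]}=\cO(p^{-2/3})$ under \eqref{e:H} alone.
\end{theorem}

This yields the following matching upper and lower bounds.

\begin{corollary}\label{c:rates}
Fix $L>0$.
\begin{itemize}
\item[(i)] If $m=o(p^{4/3})$, then $\varsigma_{\B}^{-1}\|F_p^{\B}-F_2\|_{[L]}\xrightarrow{d}|Z|\,\|F_2'\|_{[L]}$.
\item[(ii)] If $m=o(p^{4/3})$ and $m/p\to\infty$, then, in probability,
\[
\varsigma_{\B}^{-2}\inf_{b_0\in\R,\,b_1>0}\|F_p^{\B}(b_0+b_1s)-F_2(s)\|_{[L]}\to\frac12\min_{y_0,y_1\in\R}\|F_2''(s)-(y_0+y_1s)F_2'(s)\|_{[L]}>0 .
\]
\item[(iii)] If $m=o(p^{7/3})$, then $\varsigma_{\A}^{-1}\|F_p^{\A}-F_p\|_{[L]}\xrightarrow{d}|Z|\,\|F_2'\|_{[L]}$. In general, $\|F_p^{\A}-F_p\|_{[L]}$ is $o_{\PP}(p^{-2/3})$ if and only if $m/p^{5/3}\to\infty$, and it is $\cO_{\PP}(p^{-1})$ if and only if $\liminf m/p^{7/3}>0$.
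\end{itemize}
\end{corollary}

\begin{remark}
Theorem 3.1 of \cite{DGLM} expands $F_p$ at deterministic points. By (iii), on compact sets it holds given $\A$ with remainder $o_{\PP}(p^{-2/3})$ exactly when $\nu>2/3$, and with remainder $\cO_{\PP}(p^{-1})$ exactly when $\nu\ge4/3$. By (i) and Theorem \ref{t:threshold}, there is no $\nu$ for which it holds given $\B$. Our proofs do not use the results of \cite{DGLM}.
\end{remark}

The third theorem describes the law at and beyond the threshold. Recall \eqref{e:tau}.

\begin{theorem}\label{t:beyond}
\begin{itemize}
\item[(i)] If $m/p^{4/3}\to\infty$, then, in probability,
\[
\sup_{r\in\R}\big|\PP(S_p\le a_1+r\sqrt{\tau_p}\mid\B)-\PP(Z\le r)\big|\to0 .
\]
\item[(ii)] If $\tau_p\to\tau\in(0,\infty)$, then $F_p^{\B}$ converges in distribution, for the uniform norm, to the random continuous c.d.f.\ $\mathsf F_\tau$ given by \eqref{e:Ftau}. Almost surely, $\mathsf F_\tau$ is not the c.d.f.\ of a shifted and rescaled $\mathrm{TW}_2$ variable. Furthermore,
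\[
(a_1,S_p)\xrightarrow{d}\big(\mathcal A(0),\mathcal A(\tau/2)\big).
\]
\end{itemize}
\end{theorem}

Under \eqref{e:regime} with $\nu=1/3$, one has $\tau=a_\infty^{-1}(1+b_\infty)^{1/3}(1+\sqrt{1+b_\infty})^{4/3}$.

\begin{remark}
A continuous conditional limit law rules out concentration at a function of $\B$. Hence $S_p-a_1\to0$ in probability if and only if $m/p^{4/3}\to\infty$. This is the exact range in which the Jacobi edge fluctuation coincides with the Wishart one sample by sample. For comparison, the norm estimate $\|\A/m-I\|\asymp\sqrt{p/m}$ gives this only for $\nu>4/3$, and the comparison of laws in \cite{Jiang} needs $\nu>1$.
\end{remark}

The threshold can also be seen without conditioning.

\begin{corollary}\label{c:real}
Let $\mathbf X$ be complex as before, but let $\mathbf Y$ have independent standard real Gaussian entries. Then $S_p\xrightarrow{d}\mathrm{TW}_2$ if $m=o(p^{4/3})$, and $S_p\xrightarrow{d}\mathrm{TW}_1$ if $m/p^{4/3}\to\infty$.
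\end{corollary}

\section{Proofs of the main results}\label{s:proofs}

We first state the auxiliary results. The first concerns a deterministic $\W$ and is proved in Section \ref{s:descent}. The others are proved in Section \ref{s:aux}.

\begin{proposition}\label{p:fixed}
Let $p\ge1$ and $N\ge p+2$. Let $\W$ be any positive definite matrix and $\V$ a standard complex Wishart matrix with $N$ degrees of freedom.
\begin{itemize}
\item[(a)] There are universal smooth functions $E_1,E_2$ such that, in both cases, if $|s|\le L$ and $\delta$ is small enough in terms of $L$, then
\[
|\PP(T\le s)-F_2(s)-g_1^2E_1(s)-g_2E_2(s)|\le C_L\delta^3 .
\]
\item[(b)] Consider a sequence of models in case B with $\delta\le2$, $\delta_0\to0$ and $\mu\to\mu_\infty$ weakly. Then $\PP(T\le s)$ converges locally uniformly to a continuous function $F_{\mu_\infty}(s)$ that depends only on $\mu_\infty$. If $\mu_\infty$ is the unit mass at $1$, then $F_{\mu_\infty}(s)=\PP(Z\le s+2)$.
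\end{itemize}
\end{proposition}

\begin{lemma}\label{l:saddle}
For all $m,n>p$, the function $\cX_0$ has a critical point $z_0$, in $(\ell_+,\infty)$ in case B and in $(0,\ell_-)$ in case A. With the upper sign in case B,
\begin{equation}\label{e:saddle}
\frac1{1+\cX_0(z_0)}=q,\qquad \gamma_0:=\Big(-\frac{\cX_0''(z_0)}2\Big)^{1/3}=\pm\frac{\sigma_p}{q^2},\qquad R(z_0)^2=\frac{dpq^2}{1-q}.
\end{equation}
In case B,
\begin{equation}\label{e:thetaplus}
\theta_+:=\frac1{1+\cX_0(\ell_+)}=\beta_p+\frac{np\,(1-\sqrt{1-\beta_p})^2}{(m+n)\sqrt{np}+np}.
\end{equation}
Now assume \eqref{e:H}, and put $\eta=\frac12\operatorname{dist}(z_0,\{0,\ell_-,\ell_+\})$ and $\varepsilon=1/(|\gamma_0|\eta)$. Then $\min_\pm|z_0-\ell_\pm|\asymp\eta$, $\varepsilon\asymp\varepsilon_{\W}$, $\sigma_p/q=\cO(\varepsilon^2)$, and
\begin{equation}\label{e:sizes}
(z_0,\eta,|R(z_0)|)\asymp(p,\;p^3/m^2,\;p^2/m)\ \text{ in case B},\qquad z_0\asymp\eta\asymp|R(z_0)|\asymp m\ \text{ in case A}.
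\end{equation}
\end{lemma}

\begin{proposition}\label{p:local}
Let $\W$ be a standard real or complex Wishart matrix with any $d\ge p\ge1$. For $z\notin\R$ put $\rho(z)=\min_\pm|z-\ell_\pm|/|\Im z|$. Then $\|D(z)\|_4\le C\rho(z)^2/|\Im z|$, with an absolute constant $C$.
\end{proposition}

Under \eqref{e:H}, these two statements give
\begin{equation}\label{e:Dcircle}
\|D(z)\|_4\le C\eta^{-1}(\eta/|\Im z|)^3,\qquad |z-z_0|\le2\eta .
\end{equation}
To reach the real point $z_0$, we average over the circle $z=z_0+\eta e^{i\vartheta}$ with the weight $\psi(z)=(1-(z-z_0)^2/\eta^2)^6$. On the circle, $|\psi|=(2|\Im z|/\eta)^6$. Write
\[
\langle f\rangle=\frac1{2\pi}\int_0^{2\pi}\psi f\,d\vartheta,\qquad \Lambda=\frac{\eta}{2\pi}\int_0^{2\pi}|\psi D|\,d\vartheta,\qquad \zeta=\frac{\langle D\rangle}{\gamma_0}.
\]
Then $\|\Lambda\|_4\le C$, the variable $\zeta$ is real, and $|\zeta|\le\varepsilon\Lambda$. If $f$ is analytic on the closed disk, then $\langle f\rangle=f(z_0)$.

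\begin{proposition}\label{p:clt}
Under the hypotheses of Theorem \ref{t:expansion}, $Z_p:=\zeta/\varsigma_{\W}$ satisfies $\E Z_p=\cO(\varepsilon^3)$, $\E Z_p^2=1+\cO(\varepsilon^3)$ and $Z_p\xrightarrow{d}\mathcal N(0,1)$.
\end{proposition}

\subsection{The Tracy--Widom regime}

\begin{proof}[\textbf{Proof of Theorem \ref{t:expansion}}]
In both cases $\varepsilon\to0$.

\textbf{A good event.} Let $\mathcal E$ be the event that $\Lambda\le1/\varepsilon$ and that $\ell_1<z_0-\eta$ (case B) or $\ell_p>z_0+\eta$ (case A). In case B, (K2) bounds the probability that the spectral condition fails by $Ce^{-c/\varepsilon^3}$. In case A, failure implies $\sqrt{\ell_p}\le\sqrt{\ell_-}-c\sqrt m$. Since $\sqrt{\ell_p}$ is a $1$-Lipschitz function of $\mathbf X$, (K3) and Gaussian concentration bound this probability by $Ce^{-cm}$. With Markov's inequality for $\Lambda^4$, we get $\PP(\mathcal E^c)=\cO(\varepsilon^4)$.

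On $\mathcal E$, the function $D$ is analytic on the closed disk. Cauchy's formula for $\psi D$ gives $D(z_0)=\gamma_0\zeta$ and $|D(z)|\le C\Lambda/\eta$ for $|z-z_0|\le\eta/2$.

\textbf{The random saddle point.} Put
\[
f_0(y)=\frac{\varepsilon^2}{\gamma_0}\big(\cX_0(z_0)-\cX_0(z_0+\eta y)\big),\qquad
f(y)=\frac{\varepsilon^2}{\gamma_0}\big(\cX_0(z_0)-\cX(z_0+\eta y)\big).
\]
Identity \eqref{e:phase} also holds for $\cX_0$ and $z_0$, with a Marchenko--Pastur integral in place of the sum. It shows that $f_0(y)=y^2+\cO(y^3)$ and $|f_0|\le4$ for $|y|\le1$. On $\mathcal E$ we have $|f-f_0|\le C\varepsilon^3\Lambda\le C\varepsilon^2$ for $|y|\le1/2$.

By Cauchy's estimates, $f'(y)=2y+\cO(y^2+\varepsilon^3\Lambda)$ near $0$. So $f'$ has a real zero $y_*=\cO(\varepsilon^3\Lambda)$, and by uniqueness $z_*=z_0+\eta y_*$. Also $f(y_*)=\varepsilon^2\zeta+\cO(\varepsilon^6\Lambda^2)$, and $f^{(j)}(y_*)=f_0^{(j)}(0)+\cO(\varepsilon^3\Lambda)$ for $j=2,3,4$. Therefore, on $\mathcal E$, we have $\delta\le C\varepsilon$ and
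\begin{equation}\label{e:perturb}
\frac{\cX_0(z_0)-\cX(z_*)}{\gamma_0}=\zeta+\cO(\varepsilon^4\Lambda^2),\qquad
\frac\gamma{\gamma_0}=1+\cO(\varepsilon^3\Lambda),\qquad g_j=g_j^0+\cO(\varepsilon^{j+3}\Lambda),
\end{equation}
where $g_j^0=\cO(\varepsilon^j)$ is deterministic.

\textbf{Expansion.} By \eqref{e:saddle}, the event $S_p\le s$ is the event $(\cX_0(z_0)-x)/\gamma_0\le s'$, where $s'=s/(1\pm\sigma_ps/q)=s+\cO(\varepsilon^2)$ for $|s|\le L$. On $\mathcal E$ we have $|\zeta|\le1$, and by \eqref{e:perturb} this event has the form $T\le s'-\zeta+\cO(\varepsilon^3\Lambda)$. Proposition \ref{p:fixed}(a) and Taylor's formula give, on $\mathcal E$ and uniformly for $|s|\le L$,
\begin{equation}\label{e:pathwise}
F_p^{\W}(s)=\bar F_p(s)-\zeta F_2'(s)+\tfrac12\zeta^2F_2''(s)+\cO\big(\varepsilon^3(1+\Lambda)^3\big).
\end{equation}
Here $\bar F_p(s)=F_2(s')+(g_1^0)^2E_1(s)+g_2^0E_2(s)=F_2(s)+\cO(\varepsilon^2)$ is deterministic.

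\textbf{Averaging.} Off $\mathcal E$, the error in \eqref{e:pathwise} is at most $C(1+\varepsilon^3\Lambda^3)$. Hence its supremum over $|s|\le L$ has expectation $\cO(\varepsilon^3)$. Taking expectations and using Proposition \ref{p:clt}, we find
\[
F_p=\bar F_p+\tfrac12\varsigma_{\W}^2F_2''+\cO(\varepsilon^3).
\]
Subtracting this from \eqref{e:pathwise} proves \eqref{e:expansion}. In case A the same formula gives $F_p=F_2+\cO(p^{-2/3})$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c:rates}}]
Since $p^{-2/3}=\cO(\varsigma_{\B}^2)$, Theorem \ref{t:expansion} gives
\[
F_p^{\B}-F_2=-\varsigma_{\B}Z_pF_2'+\cO_{\PP}(\varsigma_{\B}^2),\qquad
F_p^{\A}-F_p=-\varsigma_{\A}Z_pF_2'+\cO_{\PP}(\varsigma_{\A}^2+p^{-1}).
\]
These imply (i) and (iii), because $Z\ne0$ almost surely.

In (ii) we have $p^{-2/3}=o(\varsigma_{\B}^2)$, so on compact sets
\[
F_p^{\B}(s)=F_2(s-\zeta)-\tfrac12\varsigma_{\B}^2F_2''(s)+o_{\PP}(\varsigma_{\B}^2).
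\]
Write $b_0=\zeta+\frac12\varsigma_{\B}^2y_0$ and $b_1=1+\frac12\varsigma_{\B}^2y_1$. Uniformly for bounded $(y_0,y_1)$,
\[
F_p^{\B}(b_0+b_1s)-F_2(s)=\tfrac12\varsigma_{\B}^2\big((y_0+y_1s)F_2'(s)-F_2''(s)\big)+o_{\PP}(\varsigma_{\B}^2).
\]
Conversely, suppose $(b_0,b_1)$ achieves an error $\cO(\varsigma_{\B}^2)$, and evaluate at $s=\pm L$. Monotonicity gives $b_0\pm b_1L\to\pm L$. Since $F_2'>0$, it follows that $b_0\pm b_1L-\zeta=\pm L+\cO(\varsigma_{\B}^2)$. So only bounded $(y_0,y_1)$ matter, which proves the convergence. If the limit were zero, then by analyticity $\log F_2'$ would be a polynomial of degree at most two, contrary to (K5).
\end{proof}

\subsection{At and beyond the threshold}

\begin{proof}[\textbf{Proof of Theorem \ref{t:beyond}}]
We work in case B, with $\tau_p\to\tau\in[0,\infty)$. Up to \eqref{e:Ftau} we allow \emph{arbitrary} $n>p$, which will be needed to identify the joint law. We then have
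\[
\ell_+\asymp n,\qquad \varrho\asymp n^{1/2}p^{-1/6},\qquad n/m\asymp\tau_pp^{-1/3}.
\]

\textbf{The spectrum of $\B$ near its edge.} Let
\[
\cY_p(w)=\varrho\big(G(\ell_++\varrho w)-G_0(\ell_+)\big)=\sum_k\frac1{w-a_k}-\varrho\,G_0(\ell_+).
\]
We have $R(\ell_++\varrho w)^2=\varrho w(4\sqrt{np}+\varrho w)$, $\varrho^3\sqrt{np}=\ell_+^2$ and $\varrho^2/\ell_+\to0$. Hence $\varrho(G_0(\ell_++\varrho w)-G_0(\ell_+))\to-\sqrt w$. For $K\ge1$, Proposition \ref{p:local} gives the first bound below, and the second follows by taking imaginary parts:
\begin{equation}\label{e:edgebounds}
\limsup_p\|\cY_p(iK)+\sqrt{iK}\|_4\le\frac CK,\qquad \limsup_p\E\sum_k\frac1{a_k^2+K^2}\le\frac C{\sqrt K}.
\end{equation}

The function $F_p^{\B}$ depends only on $(a_k)$. By (K1) and Skorokhod's representation, we may assume that $a_k\to\fa_k$ almost surely for every $k$. The second bound in \eqref{e:edgebounds} controls $\sum_{a_k<-K}a_k^{-2}$. So the sequences $((1+a_k^2)^{-1})_k$, extended by zeros, converge in $\ell^1$ in probability. In particular, $\cY_p(w)-\cY_p(iK)$ converges in probability for every $K$ and nonreal $w$. By the first bound, $\cY_p(w)$ is then Cauchy in probability, with limit
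\begin{equation}\label{e:Y}
\cY(w)=\lim_{K\to\infty}\Big[\sum_k\Big(\frac1{w-\fa_k}-\frac1{iK-\fa_k}\Big)-\sqrt{iK}\Big]\qquad\text{(in probability)}.
\end{equation}
This regularized Stieltjes transform (cf.\ \cite{LP}) is a function of the Airy points alone.

It suffices to argue along subsequences on which the $\ell^1$ convergence and the convergence of $\cY_p(i)$ hold almost surely. Then $\cY_p(w)-(w-a_1)^{-1}$ and its derivatives converge locally uniformly off $(-\infty,\fa_2]$.

\textbf{The saddle point.} Write $z_*=\ell_++\varrho w_p$ and $\lambda_p=\gamma\varrho$. The definitions of Section \ref{s:reduction} become
\[
\sum_k\frac1{(w_p-a_k)^2}=\frac{\ell_+^2}{\tau_pz_*^2},\qquad
\lambda_p^3=\sum_k\frac1{(w_p-a_k)^3}-\frac\varrho{z_*}\sum_k\frac1{(w_p-a_k)^2},
\]
together with $\delta_k=1/(\lambda_p(w_p-a_k))$ and $\delta_0=\varrho/(\lambda_pz_*)$. The first equation has a unique solution above $a_1$, so it can be located by a change of sign.

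If $\tau=0$, the term $k=1$ dominates, and
\begin{equation}\label{e:gauss}
w_p-a_1\sim\sqrt{\tau_p},\qquad \lambda_p\sim\cY_p(w_p)\sim\tau_p^{-1/2}.
\end{equation}
Then $\mu$ tends to the unit mass at $1$.

If $\tau>0$, then $w_p\to w_*>\fa_1$ and $\lambda_p\to\lambda$, where
\[
\sum_k(w_*-\fa_k)^{-2}=1/\tau,\qquad \lambda^3=\sum_k(w_*-\fa_k)^{-3}.
\]
Let $\mu_\infty$ have mass $\mathfrak d_k^3$ at $\mathfrak d_k=1/(\lambda(w_*-\fa_k))$. Each atom of $\mu$ converges and $\sum\mathfrak d_k^3=1$, so $\mu\to\mu_\infty$.

In both situations $\delta_0\to0$ and $\limsup\delta\le1$, so Proposition \ref{p:fixed}(b) applies.

\textbf{From $T$ to $S_p$.} Let $\phi(s)=s/(1+\varrho s/\ell_+)$. From $1/\theta_{\max}=1+\cX(z_*)-\gamma T$ we get the identity
\[
\tau_p\varrho\,(\theta_+^{-1}-\theta_{\max}^{-1})=\phi(w_p)+\tau_p\cY_p(w_p)+\tau_p\lambda_pT .
\]
By \eqref{e:S}, $\beta_p$ and $\sigma_p$ equal $\ell_+/m$ and $\varrho/m$ up to factors $1+\cO(n/m)$. Hence, for bounded $s$,
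\[
\tau_p\varrho\big(\beta_p^{-1}-(\beta_p+\sigma_ps)^{-1}\big)=\phi(s)+o(\tau_p).
\]
By \eqref{e:thetaplus}, $\beta_p^{-1}-\theta_+^{-1}\sim\sqrt{np}/(4m)=\tau_p/(4\varrho)$. Thus, for bounded $s$, the event $S_p\le s$ is
\begin{equation}\label{e:event}
\tau_p\lambda_pT\le(s-w_p)(1+o(1))-\tau_p\cY_p(w_p)-\tau_p^2/4+o(\tau_p).
\end{equation}
If $\tau=0$, take $s=a_1+r\sqrt{\tau_p}$. By \eqref{e:gauss}, the event \eqref{e:event} is $T\le r-2+o(1)$, whose conditional probability tends to $\PP(Z\le r)$. Convergence to a continuous c.d.f.\ is uniform, so (i) follows.

If $\tau>0$, we obtain instead
\begin{equation}\label{e:Ftau}
F_p^{\B}(s)\to\mathsf F_\tau(s):=F_{\mu_\infty}\Big(\frac{s-w_*-\tau\cY(w_*)-\tau^2/4}{\tau\lambda}\Big).
\end{equation}

\textbf{The limit is not Tracy--Widom.} Assume \eqref{e:H} again. By Theorem \ref{t:expansion}, $\E\mathsf F_\tau=F_2$. So $\mathsf F_\tau$ is almost surely a proper c.d.f., and the convergence in \eqref{e:Ftau} is uniform.

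Now $\sqrt x$ is the least singular value of $\mathbf X\B^{-1/2}$. It is therefore $\ell_p^{-1/2}$-Lipschitz in $\mathbf X$, and $\ell_p\ge c\ell_+$ with probability tending to one by (K3). The event $S_p\le s$ is $\sqrt x\ge((\beta_p+\sigma_ps)^{-1}-1)^{1/2}$. For bounded $s$, the derivative of this threshold is asymptotic to $-1/(2\sqrt{\tau\ell_+})$. Of any two thresholds, one is at least half their distance away from the conditional median of $\sqrt x$. Gaussian concentration thus gives, almost surely,
\[
\mathsf F_\tau(s)\big(1-\mathsf F_\tau(s+r)\big)\le e^{-cr^2/\tau}\qquad\text{for all } s\in\R,\ r>0 .
\]
By (K5), no shifted and rescaled $\mathrm{TW}_2$ variable has so light an upper tail.

\textbf{The joint law.} By \eqref{e:Ftau}, $\PP(a_1\le r,S_p\le s)\to\E[\mathbf 1_{\fa_1\le r}\mathsf F_\tau(s)]$. This limit is the same for all sequences with $n>p$ and $\tau_p\to\tau$, so we may compute it along a convenient one.

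Fix $p$, put $\chi=\exp(-\tau p^{-1/3}/2)$, and let $m,n\to\infty$ with $m/(m+n)\to\chi^2$. Then $(\B-nI)/\sqrt n$ and $(\A-mI)/\sqrt m$ converge to independent GUE matrices $\mathbf H_1,\mathbf H_2$. With $h=\sqrt{mn/(m+n)^3}$,
\[
\mathbf J-\frac n{m+n}I=(\A+\B)^{-1}\frac{m\B-n\A}{m+n},\qquad \beta_p-\frac n{m+n}\sim2h\sqrt p,\qquad \sigma_p\sim hp^{-1/6}.
\]
So $(a_1,S_p)$ converges to the pair of values of $p^{1/6}(\lambda_{\max}-2\sqrt p)$ at $\mathbf H_1$ and $\chi\mathbf H_1-\sqrt{1-\chi^2}\,\mathbf H_2$. These two matrices have the joint law of $\mathbf H(0)$ and $\mathbf H(p^{-1/3}\tau/2)$. Meanwhile $\tau_p$ tends to $p^{1/3}(\chi^{-2}-1)$, which tends to $\tau$ as $p\to\infty$. A diagonal sequence and (K4) finish the proof.
\end{proof}

\begin{remark}
The determinants $F_{\mu_\infty}$ belong to the family of Airy kernels with parameters of \cite{BBP,BP}. Kernels built in a similar way from an infinite initial configuration appear in \cite{KT}.
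\end{remark}

\begin{proof}[\textbf{Proof of Theorem \ref{t:threshold}}]
Theorem \ref{t:expansion} and monotonicity show that (i) implies (ii), and (ii) trivially implies (iii). If (i) fails, then $\tau_p\to\tau\in[0,\infty)$ along a subsequence. The functional
\[
F\mapsto\inf_{b_0,b_1}\sup_s|F(b_0+b_1s)-F_2(s)|
\]
is continuous in the uniform norm and invariant under increasing affine changes of variable. By convergence of types, it vanishes only on shifted and rescaled $\mathrm{TW}_2$ laws. Theorem \ref{t:beyond} now shows that, along the subsequence, the quantity in (iii) converges in distribution to an almost surely positive limit.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c:real}}]
The derivations of \eqref{e:pathwise} in case B and of Theorem \ref{t:beyond}(i) use the law of $\B$ only through (K1), (K2) and Proposition \ref{p:local}. These hold for real $\B$. If $m=o(p^{4/3})$, then \eqref{e:pathwise} and $|\zeta|\le\varepsilon\Lambda$ give the limit $\mathrm{TW}_2$. If $m/p^{4/3}\to\infty$, then $S_p-a_1\to0$ in probability, and $a_1\xrightarrow{d}\mathrm{TW}_1$.
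\end{proof}

\section{Steepest descent analysis}\label{s:descent}

This section proves Proposition \ref{p:fixed}. Fix $L$. In case B we assume only $\delta\le2$ and $\delta_0\le1/6$. In case A we assume that $\delta$ is small in terms of $L$.

\subsection{Contours and the Fredholm determinant}

By \cite[Proposition 2.1]{BBP} (see also \cite[Section 4.3]{HHN}), the eigenvalues of $\W^{-1}\V$ form a determinantal process on $(0,\infty)$ with kernel
\[
K(x_1,x_2)=\frac1{(2\pi i)^2}\oint dz\oint dw\;\frac{e^{-x_1z+x_2w}}{w-z}\Big(\frac zw\Big)^N\prod_k\frac{w-\ell_k}{z-\ell_k}.
\]
The two loops are positively oriented and mutually exterior. The $z$-loop encloses the $\ell_k$ and the $w$-loop encloses $0$. Substitute $x_j=\cX(z_*)-\gamma\xi_j$, and use the coordinate $\omega=\gamma(z-z_*)$ for both integration variables. We move the $z$-loop to a contour $\Gamma_+$ and the $w$-loop to a contour $\Gamma_-$, both oriented upward near $\omega=0$.

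\textbf{Case B.} Let $\Gamma_-=1+i\R$. With $\alpha=-\frac32+i$, let $\Gamma_+$ consist of the spiral
\[
\omega(r)=\kappa(e^{\alpha r/\kappa}-1),\qquad 1/5\le r\le\pi\kappa,
\]
its complex conjugate, and the vertical segment joining their initial points. This segment lies in $|\omega|\le0.37$, so $\Gamma_+$ is a loop around all the poles $-1/\delta_k\in(-\kappa,-1/2]$. The residue at $w=z$ is entire in $z$, so the $w$-loop may be enlarged to surround the $z$-loop. It may then be opened into a vertical line, since $x_2>0$ and $N\ge p+2$.

\textbf{Case A.} Let $\Gamma_+$ consist of the rays $re^{\pm3\pi i/4}$ and $\Gamma_-$ of the rays $re^{\pm\pi i/4}$, with $r\ge1$ and each pair joined by a vertical segment. The loops can be opened into these rays when $x_1,x_2>0$. This holds for $\xi_j\ge-L$, because
\[
\cX(z_*)/|\gamma|=\sum_k\pi_k/(|\delta_0|\delta_k)\ge\delta^{-2}.
\]
The $w$-loop runs downward near $\omega=0$, and reversing it cancels the factor $|\gamma|/\gamma=-1$ from the substitution.

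In both cases $\pm\Re\omega\le-1/4$ on $\Gamma_\pm$. Writing $1/(\omega'-\omega)=\int_0^\infty e^{-t(\omega'-\omega)}dt$, we find that $|\gamma|K$ equals, up to conjugation by $e^{z_*x_j}$,
\[
\int_0^\infty H_+(\xi_1+t)H_-(\xi_2+t)\,dt,\qquad H_\pm(\xi)=\frac1{2\pi i}\int_{\Gamma_\pm}e^{\pm(\Phi(\omega)+\xi\omega)}d\omega .
\]
Lemma \ref{l:decay} below justifies the interchange of integrals. In case B, closing $\Gamma_-$ to the right shows that $H_-(\xi)=0$ for $\xi\ge\cX(z_*)/\gamma$. So the range corresponding to $x_j\le0$ may be included without changing the determinant. Consequently,
\begin{equation}\label{e:det}
\PP(T\le s)=\det(I-\mathsf H_+\mathsf H_-)_{L^2(0,\infty)},\qquad s\ge-L,
\end{equation}
where $\mathsf H_\pm$ has kernel $H_\pm(s+t+t')$.

\subsection{Decay along the contours}

\begin{lemma}\label{l:decay}
For $\xi\ge-L$ and $\omega\in\Gamma_\pm$, we have $|e^{\pm(\Phi(\omega)+\xi\omega)}|\le C_Le^{-\xi/4}(1+|\omega|)^{-13}$.
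\end{lemma}

\begin{proof}
By \eqref{e:phase}, $\Phi$ is bounded on the short segments. On $\Gamma_\pm$ we have $|e^{\pm\xi\omega}|\le e^{-(\xi+L)/4}e^{L|\Re\omega|}$.

\textbf{The line.} For $\omega=1+iy$ with $y\ge0$, \eqref{e:phase} gives
\[
\frac d{dy}\Re\Phi=\sum_k\pi_k\frac{y\,(2+(\delta_0+\delta_k)|\omega|^2)}{|1+\delta_0\omega|^2|1+\delta_k\omega|^2}\ge\frac{2y}{5|1+\delta_0\omega|^2}\ge\frac{14y}{49+y^2}.
\]
We used $|1+\delta_k\omega|^2\le\frac52(2+\delta_k|\omega|^2)$ and $\delta_0\le1/6$. Since $|\Phi(1)|\le1/3$, integration gives $|e^{-\Phi}|\le C(1+y^2)^{-7}$.

\textbf{The spiral.} Put $\varphi=r/\kappa\in[0,\pi]$ and $v=e^{\alpha\varphi}-1$, so that $|v|\asymp\varphi$. Then
\[
\frac d{dr}\Re\Phi=-\kappa^2\sum_k\pi_k\Re\frac{\alpha v^2}{1+u_kv},\qquad
\Re\big[\alpha v^2(1+u\bar v)\big]=2e^{-3\varphi}f_1(\varphi)+(u-1)|v|^2f_2(\varphi),
\]
where
\begin{align*}
f_1&=\Re[\alpha(\cosh\alpha\varphi-1)]=\tfrac32\big(1-\cosh\tfrac{3\varphi}2\cos\varphi\big)+\sinh\tfrac{3\varphi}2\sin\varphi,\\
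f_2&=\Re[\alpha v]=\tfrac32-e^{-3\varphi/2}\big(\tfrac32\cos\varphi+\sin\varphi\big)\ge\tfrac32-\frac{3/2+\varphi}{1+3\varphi/2}\ge c\varphi .
\end{align*}
The derivative $f_1'=3\cosh\frac{3\varphi}2\sin\varphi-\frac54\sinh\frac{3\varphi}2\cos\varphi$ is positive on $(0,\pi]$. This is clear for $\varphi\ge\pi/2$, and otherwise it follows from $3\tan\varphi>\frac{15}8\varphi>\frac54\tanh\frac{3\varphi}2$. As $f_1\sim\frac9{16}\varphi^2$ at $0$, we get $f_1\ge c\varphi^2$. Finally, $|1+uv|\le C(1+(u-1)\varphi)$ for $u>1$. Hence
\[
\frac d{dr}\Re\Phi\le-c\kappa^2\sum_k\frac{\pi_k\varphi^2}{1+(u_k-1)\varphi}\le-\frac{c\,r^2}{1+\delta r}.
\]
So $\Re\Phi\le C-cr^2$, which suffices because $|\omega|\asymp r$.

\textbf{The rays.} For $\omega=re^{i\vartheta}$,
\[
\frac d{dr}\Re\Phi=-r^2\sum_k\pi_k\frac{\cos3\vartheta+(\delta_0+\delta_k)r\cos2\vartheta+\delta_0\delta_kr^2\cos\vartheta}{|1+\delta_0\omega|^2|1+\delta_k\omega|^2}.
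\]
In case A we have $\delta_0<0$, so the numerator equals $\pm(1+|\delta_0|\delta_kr^2)/\sqrt2$ on $\Gamma_\pm$. Since $1+|\delta_0|\delta_kr^2\ge\frac12(1+r\min(|\delta_0|,\delta_k))^2$, we obtain
\[
\pm\frac d{dr}\Re\Phi\le-\frac{r^2}{3(1+\delta r)^2}.
\]
For small $\delta$ this gives $\pm\Re\Phi\le C_L-(L+1)r$.
\end{proof}

\subsection{Asymptotics of the determinant}

\begin{proof}[\textbf{Proof of Proposition \ref{p:fixed}}]
(a) Cut each contour where its parameter, $r$ or $|y|$, equals $\delta^{-1/4}$. By Lemma \ref{l:decay}, the outer parts contribute $\cO(\delta^3e^{-\xi/4})$ to $H_\pm$. On the inner parts, \eqref{e:taylor} gives
\[
e^{\pm\Phi}=e^{\mp\omega^3/3}\Big(1\pm g_1\omega^4\pm g_2\omega^5+\tfrac12g_1^2\omega^8+\cO\big(\delta^3(1+|\omega|)^{12}\big)\Big),
\]
and $|e^{\mp\omega^3/3}|\le Ce^{-c|\omega|^2}$. For the spiral, this last bound holds because $\omega=\alpha r(1+\cO(\delta^{3/4}))$ and $\Re\alpha^3=9/8>0$.

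In the main terms, extend the line and the rays back to infinity, and continue the cut spiral radially. This changes the integrals by $\cO(\delta^3e^{-\xi/4})$ and produces standard Airy contours. Thus, for $\xi\ge-L$,
\[
H_\pm=\Ai\pm g_1\Ai^{(4)}+g_2\Ai^{(5)}+\tfrac12g_1^2\Ai^{(8)}+\cO(\delta^3e^{-\xi/4}).
\]
The error terms give operators of Hilbert--Schmidt norm $\cO(\delta^3)$. They change the product in \eqref{e:det} by $\cO(\delta^3)$ in trace norm, and so change the determinant by $\cO(\delta^3)$.

Without them, the determinant is a universal smooth function of $(s,g_1,g_2)$, equal to $F_2(s)$ at $g_1=g_2=0$ \cite{TW94}. It is even in $g_1$, because changing the sign of $g_1$ exchanges the two factors. (A similar cancellation is used in \cite{Johnstone}.) Taylor's formula proves (a).

(b) By \eqref{e:phase}, $\Phi'(\omega)\to-\omega^2\int(1+t\omega)^{-1}\mu_\infty(dt)$ locally uniformly off $(-\infty,-1/2]$. Since $\kappa\to\infty$, we also have $\omega(r)\to\alpha r$ and $\omega'(r)\to\alpha$, with $|\omega'(r)|\le|\alpha|$. By Lemma \ref{l:decay} and dominated convergence, $H_\pm$ converge to continuous functions determined by $\mu_\infty$, under the common bound $C_Le^{-\xi/4}$. Hence $\mathsf H_\pm$ converge in Hilbert--Schmidt norm, uniformly for $s\ge-L$. The limit of \eqref{e:det} defines $F_{\mu_\infty}$.

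To evaluate it for the unit mass at $1$, take $p=1$, $\W=1$ and $N\to\infty$. Then $u_1=\sqrt N$, $\delta_1\to1$, $\cX(z_*)=(\sqrt N-1)^2$ and $\gamma\sim\sqrt N$. The variable $x$ has the Gamma$(N)$ law, so $T\xrightarrow{d}Z-2$ by the central limit theorem.
\end{proof}

\section{Proofs of auxiliary results}\label{s:aux}

\subsection{Proof of Lemma \ref{l:saddle}}

The inverse of $t=M_0(z)$ is $z=(t+d)(t+p)/t$ for $0<|t|<\sqrt{dp}$, and $R=dp/t-t$. Put $v=(m+n)t+dp$ and $v_0=\sqrt{mnp(m+n-p)}$. Since $\cX_0=(N-p-t)/z$,
\begin{equation}\label{e:param}
\frac1{1+\cX_0}=\frac{(t+d)(t+p)}{v}=\frac{v+v_0^2/v+d(m+n-p)+pN}{(m+n)^2}.
\end{equation}
This is critical at $v=\pm v_0$, where its value is $q$ and its second derivative in $t$ is $\pm2/v_0$. The corresponding $t_0$ is a double root of $(t+d)(t+p)=qv$, so $t_0^2=(1-q)dp$.

As $v_0>np$, in case B we have $t_0=(v_0-np)/(m+n)>0$, and therefore $z_0>\ell_+$. In case A we have $t_0+p=-(v_0-np)/(m+n)=-\sqrt{(1-\beta_p)np}$, and therefore $0<z_0<\ell_-$. Since $dz/dt=-q/(1-q)$ at $t_0$, the identities \eqref{e:saddle} follow. In case B, \eqref{e:param} equals $\beta_p+(t-t_0)^2/v$, and $t=\sqrt{np}$ gives \eqref{e:thetaplus}.

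Finally,
\[
\min_\pm|z_0-\ell_\pm|=\sqrt{dp}\,\frac{(1-\sqrt{1-q})^2}{\sqrt{1-q}},\qquad\text{and in case A}\quad
z_0=\big(m-\sqrt{\beta_pmp}\big)\sqrt{\frac{(1-\beta_p)n}{\beta_pm}} .
\]
Under \eqref{e:H} we have $\beta_p\asymp p/m$ and $\sqrt{1-\beta_p}=(m-p)/(\sqrt{m(m+n-p)}+\sqrt{np})\asymp1$, so $\sigma_p\asymp p^{1/3}/m$. Substituting these orders gives the remaining claims. \qed

\subsection{Proof of Proposition \ref{p:local}}

Let $\mathsf b=1$ in the real case and $\mathsf b=2$ in the complex case. The eigenvalue density of $\W$ is proportional to
\[
\prod_k\ell_k^{\mathsf b(d-p+1)/2-1}e^{-\mathsf b\ell_k/2}\prod_{j<k}|\ell_j-\ell_k|^{\mathsf b}.
\]
Put $M(z)=\sum_k\ell_k/(z-\ell_k)=zG(z)-p$ and
\[
\Delta=M-M_0=zD,\qquad Q=(M+p)(M+d)-zM=\Delta(\Delta-R).
\]
Integrate by parts along the vector field $(\ell_k/(z-\ell_k))_k$, whose $k$th component vanishes at $\ell_k=0$. For every bounded $C^1$ function $\Psi$ of the eigenvalues with bounded gradient, this gives the loop equation
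\begin{equation}\label{e:loop}
\E[Q\Psi]=z\,\E\Big[\Big(\frac2{\mathsf b}-1\Big)M'(z)\Psi-\frac2{\mathsf b}\sum_k\frac{\ell_k}{z-\ell_k}\,\partial_k\Psi\Big].
\end{equation}

By symmetry, assume $y=\Im z>0$. The argument of $R$ is the mean of the arguments of $z-\ell_\pm$, so concavity of the sine gives $\Im R\ge|R|/(2\rho)$. Also $\Im M<0$ and $\Im(M_0+R)\ge\frac12\Im R$. Hence $U:=|\Delta-R|$ satisfies $U\ge|\Im M|+|R|/(4\rho)$. Since $\rho\ge1$, it follows that
\[
\sum_k\frac{\ell_k}{|z-\ell_k|^2}=\frac{|\Im M|}y\le\frac Uy,\qquad |2\Delta-R|\le6\rho U,\qquad |\Delta|+|R|\le9\rho U .
\]

Take $\Psi=Q\bar Q^2$ in \eqref{e:loop}. Then $|\partial_k\Psi|\le3|Q|^2|2\Delta-R|\,|z|/|z-\ell_k|^2$. With $h=|z|/y$, we obtain
\[
\E|Q|^4\le h\,\E[U|Q|^3]+36\rho h^2\,\E[U^2|Q|^2].
\]
H\"older's inequality gives
\[
\|Q\|_4\le7\sqrt\rho\,h\|U\|_4\le7\sqrt\rho\,h\,(\|\Delta\|_4+|R|).
\]
On the other hand, $9\rho|Q|\ge|\Delta|^2+|R||\Delta|$, so
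\[
9\rho\|Q\|_4\ge\max\big(\|\Delta\|_4^2,\;|R|\|\Delta\|_4\big)\ge\tfrac12\|\Delta\|_4(\|\Delta\|_4+|R|).
\]
Therefore $\|\Delta\|_4\le126\rho^{3/2}|z|/y$. Dividing by $|z|$ proves the claim. \qed

\subsection{Proof of Proposition \ref{p:clt}}

Now $\mathsf b=2$. Since $D=zD^2/R-Q/(zR)$, equation \eqref{e:loop} becomes
\[
\E[D(z)\Psi]=\frac z{R(z)}\E[D(z)^2\Psi]+\frac1{R(z)}\E\sum_k\frac{\ell_k}{z-\ell_k}\partial_k\Psi .
\]
Because of the zeros of $\psi$, the average $\langle D\rangle$ is a bounded $C^1$ function of the eigenvalues, with bounded derivatives $\partial_k\langle D\rangle=\langle(w-\ell_k)^{-2}\rangle_w$. Take $\Psi=h(\langle D\rangle)$ with $h$ smooth, and average over $z$:
\begin{equation}\label{e:stein}
\E[\langle D\rangle h(\langle D\rangle)]=\E[\mathcal R\,h(\langle D\rangle)]+\E[\mathcal V\,h'(\langle D\rangle)],
\qquad \mathcal R=\Big\langle\frac{zD^2}R\Big\rangle,\quad \mathcal V=\Big\langle\frac{M[z,w,w]}{R(z)}\Big\rangle_{z,w}.
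\end{equation}
Here $M[z,w,w]=\sum_k\ell_k(z-\ell_k)^{-1}(w-\ell_k)^{-2}$ is the second divided difference of $M$.

The functions $M_0$ and $1/R$ are analytic on the disk. Replacing $M$ by $M_0$ in $\mathcal V$ therefore yields
\[
\mathcal V_0=\frac{M_0''(z_0)}{2R(z_0)}=\frac{dp}{R(z_0)^4}=\gamma_0^2\varsigma_{\W}^2,
\]
where the last equality uses \eqref{e:saddle}.

To bound $\mathcal V-\mathcal V_0$, let $y=\min(|\Im z|,|\Im w|)$. If $z$ and $w$ lie in the same half-plane, then $\Delta[z,w,w]$ is an average of $\Delta''/2$ over the chord between them. Otherwise $|z-w|\ge y$, and we use
\[
\Delta[z,w,w]=\frac{\Delta(z)-\Delta(w)-(z-w)\Delta'(w)}{(z-w)^2}.
\]
In either case, \eqref{e:Dcircle} and Cauchy's estimates on disks of radius $y/2$ give $\|\Delta[z,w,w]\|_2\le Cz_0\eta^{-3}(\eta/y)^5$. The weights $\psi$ absorb the powers of $\eta/y$, and $|R|\asymp|R(z_0)|$ on the circle. Hence
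\[
\|\mathcal R\|_2\le\frac{Cz_0}{|R(z_0)|\eta^2},\qquad \|\mathcal V-\mathcal V_0\|_2\le\frac{Cz_0}{|R(z_0)|\eta^3}.
\]
By \eqref{e:sizes}, the pair $\big(z_0/(|R(z_0)|\eta),\ \eta^2\mathcal V_0\big)$ has order $(m^3/p^4,\,1)$ in case B and $(1/m,\,p/m)$ in case A. So in both cases $\|\mathcal R\|_2/\sqrt{\mathcal V_0}$ and $\|\mathcal V-\mathcal V_0\|_2/\mathcal V_0$ are $\cO(\varepsilon^3)$.

Since $Z_p=\pm\langle D\rangle/\sqrt{\mathcal V_0}$, equation \eqref{e:stein} now gives
\[
\big|\E[Z_ph(Z_p)]-\E h'(Z_p)\big|\le C\varepsilon^3\big(\|h(Z_p)\|_2+\|h'(Z_p)\|_2\big).
\]
The choices $h(r)=1$ and $h(r)=r$ give the two moment estimates. The choice $h(r)=e^{itr}$ shows that the characteristic function $\chi_p$ of $Z_p$ satisfies $\chi_p'(t)=-t\chi_p(t)+\cO(\varepsilon^3(1+|t|))$. Hence $\chi_p(t)\to e^{-t^2/2}$. \qed

\section{Conclusion}\label{s:concl}

In the regime \eqref{e:regime}, the Tracy--Widom limit of $\theta_{\max}$ has two different origins. For $\nu<1/3$, the fluctuation is asymptotically independent of each sample taken alone. For $\nu>1/3$, it is inherited from the shorter sample. Accordingly, the limit theorem of \cite{DGLM} can be made conditional on $\B$ exactly when $\nu<1/3$. Their full expansion can be made conditional on $\A$, in probability on compact sets, exactly when $\nu\ge4/3$.

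We leave three questions open. First, our kernel analysis requires $\mathbf X$ to be complex Gaussian; we expect the same thresholds when both samples are real. Second, we have not identified the unconditional limit in Corollary \ref{c:real} when $m\asymp p^{4/3}$; the natural candidate is the orthogonal--unitary crossover law of \cite{FNH}. Third, it is natural to ask whether, as rows are appended to $\mathbf X$, the whole path $m\mapsto S_p$ converges to the Airy process in the time variable $\tau_p/2$.

\end{document}
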